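# Hardness and approximation results for the connected vertex cover problem when a good vertex cover is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escoffier, Gourvès and Monnot gave a 5/3-approximation for connected vertex cover in every class of graphs where vertex cover is polynomial. We show how far this ratio can be lowered at best. Under the Unique Games Conjecture, a proof of which was released in 2026, every ratio below 4/3 is NP-hard in König–Egerváry graphs, and every ratio below 5/4 is NP-hard in bipartite graphs. We also consider classes where vertex cover is only $(2-\delta)$-approximable, for a rational $\delta\in(0,1]$. In every such class, connected vertex cover is $(2-\delta/3)$-approximable. Under the same conjecture, there is such a class where every ratio below $2-2\delta/3$ is NP-hard.

*Keywords:* Connected vertex cover; Bipartite graphs; König–Egerváry graphs; Inapproximability; Approximation algorithm

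## 1. Introduction

A *connected vertex cover* of a connected graph is a set of vertices that meets every edge and induces a connected subgraph. We write MinCVC for the problem of finding a smallest one, and MinVC for the same problem without the connectivity requirement.

The difficulty of MinCVC has two sources: the edges must be covered, and the cover must be connected. Escoffier, Gourvès and Monnot [6] studied what remains when the first task is easy. They proved that MinCVC is 5/3-approximable in any class where MinVC is polynomial. Their only inapproximability bound for such a class is 1.001031, for bipartite graphs. They asked whether 5/3 can be improved, and what can be obtained in classes where MinVC is merely approximable within a ratio smaller than 2 (questions (c) and (b) of [6, Section 7]).

We prove lower bounds for both questions. For the second, we also give an algorithm whose gain over the ratio 2 is at least half of what the lower bound allows.

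### 1.1. Previous related works

MinCVC goes back to Garey and Johnson [8]. It is 2-approximable in general graphs [16,1], and it inherits the inapproximability of MinVC (see [7]). Hence the ratio 2 is optimal under Khot's Unique Games Conjecture (UGC) [9,12]. This argument says nothing about classes where MinVC is easy.

For those classes, the best explicit bounds that we know in the literature are the ratio 5/3 and the bound 1.001031 of [6]. The latter holds for bipartite graphs of maximum degree 4. Cardinal and Levy [4] obtained ratios below 2 in dense graphs and introduced the *price of connectivity*, the ratio between the optima of MinCVC and MinVC. Camby, Cardinal, Fiorini and Schaudt [3] proved that comparing this price with a fixed rational in $(1,2)$ is $\Theta_2^p$-complete.

The reductions of [6, Theorem 8] and [3, Lemma 2] use a small gadget that we call a fork. They place one fork on every edge of the input graph. Each fork adds to the optimum, so the gap becomes very small. We borrow the gadget, but use at most two forks per vertex. The edges of the input graph then cost nothing.

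A recent preprint of OpenAI [14] proves the UGC, and a companion preprint [15] proves the factor 2 hardness of MinVC directly. We keep the UGC as an explicit hypothesis, so that our statements do not depend on these preprints. By [14], the hypothesis can be dropped throughout.

### 1.2. Our contribution

- Section 2 describes forks and states the hardness result of Bansal and Khot from which we reduce.
- In Section 3 we prove that, under the UGC, MinCVC is NP-hard to approximate within any ratio below 5/4 in bipartite graphs (of unbounded degree).
- In Section 4.1 we prove that, under the UGC, every ratio below 4/3 is NP-hard in König–Egerváry graphs, where MinVC is polynomial. Thus the constant 5/3 of [6, Theorem 10] cannot be brought below 4/3 unless P = NP. More generally, for each rational $\rho\in[1,2)$ we obtain the bound $2(1+\rho)/3$ in a class where MinVC is $\rho$-approximable.
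- In Section 4.2 we prove, with no complexity assumption, that MinCVC is $(4+\rho)/3$-approximable in every class where MinVC is $\rho$-approximable. This answers question (b) of [6]. For $\rho=1$ it gives the known ratio 5/3, and it stays below 2 for all $\rho<2$.
- Section 5 discusses the remaining gaps.

**Notations.** Graphs are finite and simple. We denote by $\tau(G)$, $\nu(G)$ and $\alpha(G)$ the sizes of a minimum vertex cover, a maximum matching and a maximum independent set of $G$. The size of a minimum connected vertex cover is $opt(G)$. For a vertex set $Y$, $N(Y)$ is the set of vertices with a neighbor in $Y$, and $G[Y]$ is the subgraph induced by $Y$. A graph is *König–Egerváry* if $\tau(G)=\nu(G)$. MinVC is polynomial in these graphs [5], which include the bipartite graphs.

## 2. Preliminary properties

To place a *fork* on two vertices $x,y$ is to add two new vertices $t,t'$ and the edges $tx$, $ty$ and $tt'$. We call $t$ the *center* and $t'$ the *tip*. They never receive other edges.

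**Lemma 1.** *Let $G$ be a connected graph with a fork of center $t$ on $x,y$, and with at least one edge not incident to $t$. Every connected vertex cover $C$ of $G$ contains $t$ and at least one of $x,y$.*

**Proof.** If $t\notin C$, then $C$ contains $t'$ and $x$, and $t'$ is isolated in $G[C]$. This is impossible, so $t\in C$. To cover an edge not incident to $t$, the set $C$ contains a vertex other than $t$ and $t'$. A path of $G[C]$ from $t$ to this vertex uses $x$ or $y$. □

Both reductions start from the following result.

**Theorem 2** (Bansal and Khot [2])**.** *Assume the UGC. For every $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a graph $H$ with $n$ vertices:*

- *(yes) $H$ has two disjoint independent sets, each of size at least $(1/2-\varepsilon)n$;*
- *(no) $\alpha(H)\le\varepsilon n$.*

By taking disjoint copies of $H$, we may assume that $n\ge 1/\varepsilon$.

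## 3. Bipartite graphs

Let $H$ be a graph with $n\geq 1$ vertices, and let $\beta(H)$ be the largest size of a union of two disjoint independent sets of $H$. We build a graph $G_H$ as follows.

- For each vertex $v$ of $H$, take four vertices $W_v=\{a_v^0,a_v^1,b_v^0,b_v^1\}$ and the two edges $a_v^0b_v^1$ and $a_v^1b_v^0$.
- For each edge $uv$ of $H$ and each $i\in\{0,1\}$, add the edges $a_u^ib_v^i$ and $a_v^ib_u^i$.
- For each $v$, place one fork on $a_v^0,a_v^1$ and one fork on $b_v^0,b_v^1$.
- Add two adjacent vertices $a$ and $b$. Join $a$ to every $b_v^i$, and $b$ to every $a_v^i$.

The graph $G_H$ is connected and bipartite. One side consists of $a$, the vertices $a_v^i$, the tips of the forks on $a_v^0,a_v^1$ and the centers of the forks on $b_v^0,b_v^1$. The edges inside the sets $W_v$, the center–tip edges and $ab$ form a perfect matching. Hence

$$\tau(G_H)=4n+1. \tag{1}$$

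The first two steps combine two standard constructions: they build the bipartite double cover of the product $H\,\square\,K_2$, whose independence number is $\beta(H)$. Either side of a double cover is a vertex cover, whatever $H$ is. The forks make these trivial covers expensive to connect.

**Lemma 3.** $5n-\beta(H)\le opt(G_H)\le 6n-2\beta(H)+2$.

**Proof.** Let $C$ be a connected vertex cover of $G_H$. By Lemma 1, $C$ contains the $2n$ centers. For each $v$, it also contains one of $a_v^0,a_v^1$ and one of $b_v^0,b_v^1$.

Suppose that $|C\cap W_v|=2$. Since both edges inside $W_v$ are covered, the two chosen vertices have the same superscript. So $W_v\setminus C=\{a_v^i,b_v^i\}$ for some $i$, and we then put $v$ in a set $V_i$. Two vertices $u,v\in V_i$ cannot be adjacent in $H$, because $a_u^ib_v^i$ would be an uncovered edge. Thus $V_0$ and $V_1$ are disjoint independent sets of $H$. Every other vertex $v$ satisfies $|C\cap W_v|\ge3$. Therefore

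$$|C|\ge 2n+3n-|V_0|-|V_1|\ge 5n-\beta(H).$$

Conversely, let $V_0,V_1$ be disjoint independent sets of total size $\beta(H)$. Let $C$ contain all vertices of $G_H$ except the tips and the vertices $a_v^i,b_v^i$ with $v\in V_i$, for $i=0,1$.

An edge with no endpoint in $C$ would have the form $a_u^ib_v^j$ with $u\in V_i$ and $v\in V_j$. If $i\ne j$, this requires $u=v$, contradicting disjointness. If $i=j$, it requires $uv\in E(H)$, contradicting independence. So $C$ is a vertex cover.

Moreover, $C$ contains the adjacent vertices $a$ and $b$, each vertex of $C\cap W_v$ is adjacent to one of them, and each center has a neighbor in some $C\cap W_v$. Hence $G_H[C]$ is connected. Its size is $2+2n+4n-2\beta(H)$. □

**Theorem 4.** *Assume the UGC. For every $\eta>0$, given a connected bipartite graph $G$ with a perfect matching, it is NP-hard to distinguish between*

$$opt(G)\le(1+\eta)\,\tau(G)\qquad\text{and}\qquad opt(G)\ge(5/4-\eta)\,\tau(G).$$

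*In particular, MinCVC is NP-hard to approximate within any constant below $5/4$ in bipartite graphs.*

**Proof.** Let $H$ be an instance of Theorem 2. In the yes case $\beta(H)\ge(1-2\varepsilon)n$, and Lemma 3 gives $opt(G_H)\le(4+4\varepsilon)n+2$. In the no case $\beta(H)\le2\varepsilon n$, and Lemma 3 gives $opt(G_H)\ge(5-2\varepsilon)n$. Since $n\ge1/\varepsilon$, the result follows from (1) for $\varepsilon$ small enough. □

## 4. Approximation results when MinVC is polynomial or approximable

### 4.1. Lower bounds

Let $H$ be a graph with $n$ vertices and a perfect matching $M$. Let $M'\subseteq M$ consist of $g\ge1$ edges. We build $G=G(H,M')$ from $H$ as follows.

- For each edge $uv\in M'$, add two vertices $x_u,x_v$ and the edges $ux_u$ and $vx_v$. Place a fork on $x_u,x_v$.
- Add a vertex $r$ adjacent to all vertices of $H$ and to all vertices $x_u$. Add a vertex $r'$ adjacent only to $r$.

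The idea is that an ordinary cover gains nothing by omitting $u$, since it must then take $x_u$. A connected cover has to take one of $x_u,x_v$ anyway, so for it the omission is a real saving.

**Lemma 5.** *The graph $G=G(H,M')$ is connected and has the following properties:*

(i) *$G$ has a perfect matching, of size $n/2+2g+1$.*

(ii) *A vertex cover of $G$ of size $n+g+1$ can be found in polynomial time from $G$ alone.*

(iii) $opt(G)=\tau(H)+2g+1$.

**Proof.** Connectivity is clear. For (i), take $M\setminus M'$, the $2g$ edges $ux_u$, the $g$ center–tip edges and $rr'$.

For (ii), take $V(H)$, the centers and $r$. This set can be recognized in $G$. The vertices of degree 1 are $r'$ and the tips. Among their neighbors, the centers have degree 3 and $r$ has degree $n+2g+1\ge5$. The other neighbors of the centers are the vertices $x_u$, and the remaining vertices form $V(H)$.

For (iii), a connected vertex cover contains a vertex cover of $H$ and one of $r,r'$. By Lemma 1, it contains two further vertices for each edge of $M'$. So $opt(G)\ge\tau(H)+2g+1$.

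Conversely, let $T$ be a minimum vertex cover of $H$. Take $T$, the centers and $r$. For each $uv\in M'$, at most one endpoint, say $u$, lies outside $T$; take $x_u$. If both endpoints lie in $T$, take either one of $x_u,x_v$. The resulting set is a vertex cover of size $\tau(H)+2g+1$. It is connected, because $T$ and the chosen vertices $x_u$ are adjacent to $r$, and each center is adjacent to a chosen $x_u$. □

For $\rho\in[1,2)$, let $\mathcal G_\rho$ be the class of graphs $G(H,M')$ such that

$$n+g+1\le\rho\,(n/2+2g+1). \tag{2}$$

**Theorem 6.** *Let $\rho\in[1,2)$ be rational. MinVC is $\rho$-approximable in $\mathcal G_\rho$. Under the UGC, MinCVC is NP-hard to approximate in $\mathcal G_\rho$ within any constant below $2(1+\rho)/3$.*

**Proof.** By (2) and Lemma 5(i), the cover of Lemma 5(ii) has size at most $\rho\,\nu(G)\le\rho\,\tau(G)$. This proves the first claim.

Let $H_0$ be an instance of Theorem 2 with $n_0\ge1/\varepsilon$ vertices, and compute a maximal matching $M$ of $H_0$. The unmatched vertices are independent. If there are more than $\varepsilon n_0$ of them, we know that $H_0$ is a yes instance.

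Otherwise, let $H$ be the subgraph induced by the matched vertices. It has $n$ vertices, where $(1-\varepsilon)n_0\le n\le n_0$. Put

$$\lambda=\frac{2-\rho}{4\rho-2}\in\Big(0,\frac12\Big],\qquad g=\lceil\lambda n\rceil .$$

As $n$ is even, $1\le g\le n/2$. Choose any $M'\subseteq M$ with $g$ edges, and let $G=G(H,M')$. The inequality $g\ge\lambda n$ is equivalent to $n+g\le\rho(n/2+2g)$, so $G\in\mathcal G_\rho$.

In the yes case, $\tau(H)\le\tau(H_0)\le(1/2+\varepsilon)n_0$. By Lemma 5(iii),

$$opt(G)\le(1/2+\varepsilon+2\lambda)n_0+3\le(1/2+2\lambda+4\varepsilon)n_0. \tag{3}$$

In the no case, $\tau(H)\ge n-\varepsilon n_0\ge(1-2\varepsilon)n_0$, and so

$$opt(G)\ge(1-2\varepsilon)(1+2\lambda)n_0. \tag{4}$$

As $\varepsilon$ tends to 0, the ratio between (4) and (3) tends to

$$\frac{2+4\lambda}{1+4\lambda}=\frac{2(1+\rho)}3. \qquad\square$$

**Corollary 7.** *Assume the UGC. For every $\eta>0$, given a connected König–Egerváry graph $G$ with a perfect matching, it is NP-hard to distinguish between*

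$$opt(G)\le(1+\eta)\,\tau(G)\qquad\text{and}\qquad opt(G)\ge(4/3-\eta)\,\tau(G).$$

*In particular, MinCVC is NP-hard to approximate within any constant below $4/3$ in a class where MinVC is polynomial.*

**Proof.** Take $\rho=1$ in the previous proof. Then $\lambda=1/2$ and $g=n/2$, so Lemma 5 gives $\tau(G)=\nu(G)=3n/2+1$. Compare this value with (3) and (4). □

These proofs use only one of the two independent sets of Theorem 2. They therefore also follow directly from the gap proved in [15]. One may instead use the unconditional gap of Khot, Minzer and Safra [10,11], between $\alpha(H_0)\ge(1-1/\sqrt2-\varepsilon)n_0$ and $\alpha(H_0)\le\varepsilon n_0$. The same computation then shows that every ratio below $2/(1+1/\sqrt2)=4-2\sqrt2>1.17$ is NP-hard in König–Egerváry graphs.

### 4.2. An algorithm for every ratio below 2

We now turn any vertex cover $S$ of a connected graph $G$ into a connected vertex cover of size at most $(4\,opt(G)+|S|)/3$. Stars are trivial, so we assume that $G$ has at least three vertices and $opt(G)\ge2$.

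As in [6], we first add vertices that merge at least three components. The analysis of [6] uses the optimality of $S$. We replace it by Hall's condition for three independent subsets of $S$, which are chosen after the cover has been connected. When the condition fails, $S$ can be made smaller by a standard exchange (compare [13]). The use of depth-first search leaves in this choice comes from Savage [16].

Write $I=V(G)\setminus S$; this set is independent. A component of $G[S]$ is a *singleton*, a *pair* or *large* according to whether it has one, two or more vertices. A vertex of $I$ is *triangular* if it is adjacent to both vertices of some pair. For a pair $\{u,u'\}$, a *private neighbor* of $u$ is a vertex of $I$ adjacent to $u$ and not to $u'$. The algorithm maintains a set $X\subseteq I$, and we call the components of $G[S\cup X]$ *parts*.

---

**Connect** input: a connected graph $G$ and a vertex cover $S$.

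1. Replace each vertex of $S$ that has degree 1 in $G$ by its neighbor. Set $X:=\emptyset$.
2. While a non-triangular vertex of $I\setminus X$ is adjacent to at least three parts, add it to $X$.
3. While any vertex of $I\setminus X$ is adjacent to at least three parts, add it to $X$.
4. While there are at least two parts, add to $X$ a vertex adjacent to two parts.
5. Build the sets $J_1,J_2,J_3$ described below. If some $J_i$ has a subset $Y$ with $|N(Y)\cap I|<|Y|$, set $S:=(S\setminus Y)\cup N(Y)$ and go to step 1.
6. Output $S\cup X$.

---

The sets $J_1,J_2,J_3$ are defined on each component $K$ of $G[S]$ separately.

- A singleton goes into all three sets.
- If $K$ is large, take a depth-first search tree of $G[K]$. Its leaves (the vertices without children) go into $J_1$ and $J_2$. If the vertices of even depth are independent in $G$, they go into $J_3$.
- A pair has one of three types.
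  - (a) One of its vertices has no private neighbor. The other vertex is called the *head*.
  - (b) Case (a) does not apply, and some vertex added in step 2 is adjacent to the pair. The first such vertex has exactly one neighbor in the pair, which is called the *head*.
  - (c) Neither (a) nor (b) applies.

  In types (a) and (b), the head goes into $J_3$, and the other vertex into $J_1$ and $J_2$. In type (c), one vertex goes into $J_1$, and the other into $J_2$ and $J_3$.

Every edge of $G[K]$ joins an ancestor to a descendant in a depth-first search tree, so the leaves are independent. Hence each $J_i$ is independent, and the exchange in step 5 gives a strictly smaller vertex cover. A set $Y$ can be found by bipartite matching whenever one exists. The vertex required in step 4 exists because $G$ is connected and $I$ is independent. Thus the algorithm returns a connected vertex cover in polynomial time.

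From now on, $S$, $I$, $X$ and the $J_i$ refer to the last pass through steps 1–5. In particular, every vertex of $S$ has degree at least 2.

Let $C$ be an optimal connected vertex cover. We may assume that it contains the head $u$ of every pair $\{u,u'\}$ of type (a). Indeed, suppose that $u\notin C$. Then all neighbors of $u$ are in $C$, and every neighbor of $u'$ other than $u$ is a neighbor of $u$. So replacing $u'$ by $u$ gives another optimal solution, and no other pair is affected. Put

$$A=S\setminus C,\qquad D=S\cap C,\qquad B=C\setminus S .$$

For $Z\subseteq S$, let $w(Z)=3|Z\cap J_1|+|Z\cap J_2|+2|Z\cap J_3|$. Every neighbor of $A$ in $I$ belongs to $B$. Since step 5 found no set $Y$, we have $|A\cap J_i|\le|B|$ for each $i$, and hence

$$w(A)\le6|B|. \tag{5}$$

Define the *credit* of a component $K$ of $G[S]$ by

$$cr(K)=4|K\cap D|-4|K\cap A|+w(K\cap A).$$

**Lemma 8.** *Every component has credit at least 4, with the following exceptions:*

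(i) *a singleton in $A$ has credit 2;*

(ii) *a pair of type (b) whose head is in $A$ has credit 2;*

(iii) *a pair of type (c) that meets $A$ has credit 3.*

**Proof.** A component contained in $D$ has credit at least 4. A singleton in $A$ has credit $-4+6=2$. A pair that meets $A$ has exactly one vertex $u$ in $A$, and its credit is $w(\{u\})$. This is 3 in type (c). In types (a) and (b), it is 2 if $u$ is the head and 4 otherwise. Heads of type (a) are not in $A$.

Now let $K$ be large, and let $L$ be the set of leaves of its tree. For each vertex of $(K\cap A)\setminus L$, select one child. Since $A$ is independent, the selected children are distinct vertices of $K\cap D$. Thus

$$\sigma=|K\cap D|-|(K\cap A)\setminus L|\ge0,\qquad cr(K)=4\sigma+2|K\cap A\cap J_3|.$$

If $\sigma\ge1$, we are done. If $\sigma=0$, every vertex of $K\cap D$ is a selected child. Then the root is in $A$, and the levels of the tree alternate between $A$ and $D$. So $K\cap A$ is the set of vertices of even depth. It is independent, and therefore contained in $J_3$. All children of the root are selected, so there is only one. As $|K|\ge3$, some vertex has depth 2. Hence $|K\cap A|\ge2$ and $cr(K)\ge4$. □

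**Lemma 9.** $6|X|\le2|B|+\sum_K cr(K)$.

**Proof.** Give each component its credit, and give 2 units to each vertex of $B$. We show that this pays 6 units for every vertex added to $X$. Since $G[C]$ is connected and $|C|\ge2$, every vertex of $B$ has a neighbor in $D$.

A *witness* of a part $P$ is a vertex of $B\setminus X$ that is adjacent to $P$ but has no neighbor in $P\cap D$. Here $X$ denotes the current set. During steps 2 and 3, each part carries one of four labels.

- An *empty* part is a singleton in $A$ that has not been merged. It holds 2 units.
- An *exposed* part is a pair as in Lemma 8(ii) that has not been merged. It holds 2 units.
- A *weak* part contains exactly one vertex of $D$, has a witness, and holds 3 units.
- A *strong* part contains a vertex of $D$ and holds 4 units.

Initially, the three exceptions of Lemma 8 are labeled empty, exposed and weak, respectively, and all other components are strong. For a pair as in Lemma 8(iii), a private neighbor of its vertex in $A$ is a witness. Surplus units are discarded. When a vertex $v$ is added to $X$, the parts not adjacent to $v$ keep their labels and their witnesses.

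*Step 2.* Let $v$ be the added vertex. We show that the merged part can be labeled strong. By induction, the only weak parts are then pairs of type (c), and $v$ is adjacent to none of them. If $v$ is adjacent to an exposed part, its only neighbor there is the head, which lies in $A$. So every neighbor of $v$ in $D$ lies in a strong part.

If $v\notin B$, all its neighbors are in $D$, and the merged parts hold at least 12 units. If $v\in B$, at least one merged part is strong. Counting the units of $v$, we collect at least $4+2+2+2=10$. In both cases we pay 6 and keep 4, as required.

After step 2 no exposed part remains, by the definition of type (b).

*Step 3.* The number of parts adjacent to a given vertex of $I\setminus X$ never increases. Hence the added vertex $v$ is triangular.

If $v\notin B$, none of the merged parts is empty. One of them contains a pair whose two vertices are adjacent to $v$, and thus both in $D$. This part is strong, so we collect at least $4+3+3=10$ units.

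If $v\in B$, at least one merged part is not empty. Counting the units of $v$, we collect at least $3+2+2+2=9$.

Whenever we collect at least 10 units, we pay 6 and label the new part strong. We collect exactly 9 only if $v\in B$ merges one weak part $P$ with two empty parts. In that case $v$ has a neighbor in $P\cap D$, so it is not a witness of $P$. The new part has the same unique vertex of $D$ as $P$, and any witness of $P$ is a witness of it. We pay 6 and label it weak.

*Step 4.* Suppose that this step starts with $q_0$ empty parts, $q_1$ weak parts and $q_2$ strong parts. Let $B'$ be the set of vertices of $B$ not yet added. Every remaining vertex of $I$ is adjacent to at most two parts, so the step adds $q_0+q_1+q_2-1$ vertices.

Call a vertex of $B'$ a *link* if it has neighbors in $D$ in two different parts. The graph $G[C]$ is connected and meets all weak and strong parts. A path of $G[C]$ can pass from one part to another only through a link. So there are at least $q_1+q_2-1$ links.

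A witness of a part $P$ has a neighbor in $D$ in some other part, and is adjacent to no third part. It is therefore neither a link nor a witness of another part. Each weak part has a witness. Each empty part has at least two, since its vertex has degree at least 2 and all its neighbors are in $B'$. Thus

$$|B'|\ge(q_1+q_2-1)+q_1+2q_0 .$$

The number of units still available is

$$2q_0+3q_1+4q_2+2|B'|\ \ge\ 6q_0+7q_1+6q_2-2\ \ge\ 6(q_0+q_1+q_2-1),$$

which pays for step 4. □

**Theorem 10.** *Given a connected graph $G$ and any vertex cover $S_0$ of $G$, one can compute in polynomial time a connected vertex cover of size at most $(4\,opt(G)+|S_0|)/3$. Hence MinCVC is $(4+\rho)/3$-approximable in every class of connected graphs where MinVC is $\rho$-approximable.*

**Proof.** Run **Connect** on $S_0$. By Lemma 9 and (5),

$$6|X|\le2|B|+4|D|-4|A|+w(A)\le8|B|+4|D|-4|A|.$$

Since $|S|=|A|+|D|$ and $opt(G)=|B|+|D|$, we get

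$$3(|S|+|X|)\le4|B|+5|D|+|A|=4\,opt(G)+|S|.$$

Finally $|S|\le|S_0|$. For the second claim, use a cover with $|S_0|\le\rho\,\tau(G)\le\rho\,opt(G)$. □

## 5. Conclusion and open questions

For a rational $\rho\in[1,2)$, let $r(\rho)$ be the infimum of the ratios achievable for MinCVC in every class where MinVC is $\rho$-approximable. Under the UGC and P ≠ NP, Theorems 6 and 10 give

$$2-\tfrac23(2-\rho)\ \le\ r(\rho)\ \le\ 2-\tfrac13(2-\rho).$$

So at least a third of any gain over the ratio 2 for MinVC carries over to MinCVC, and in general at most two thirds can.

We have not closed this gap. The lower bound would be exact for every $\rho$ if any vertex cover $S$ could be turned, in polynomial time, into a connected one of size at most $\frac23(opt(G)+|S|)$. Is this possible? It also remains to decide whether 5/4 is the threshold for bipartite graphs. Finally, König–Egerváry graphs are not closed under taking induced subgraphs. Does the bound 4/3 hold in a hereditary class where MinVC is polynomial, such as perfect graphs?
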